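# Annealing along the Nishimori line attains Shannon's bound with finite-connectivity codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Sourlas codes on uniformly random graphs in which both the number of bits per check and the number of checks per bit follow logarithmic-series distributions. The decoder is single-spin heat-bath dynamics, annealed along the Nishimori line: either the checks are switched on gradually, or artificial noise is removed as the temperature falls. We prove that these codes and this decoder attain Shannon's bound on every binary-input memoryless symmetric channel. For unbiased messages, a known channel and any rate below capacity, any prescribed positive bit error rate is reached in a number of sweeps independent of the message length. When the channel has bounded log-likelihood ratios, the decoder also samples the posterior to arbitrarily small relative entropy per spin, at every noise level. The proof combines a sum rule that excludes phase coexistence with a theorem excluding locally defined metastable states near equilibrium.

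## 1. Introduction

Shannon [1] proved that reliable communication is possible at every rate below the channel capacity $R_c$. Sourlas [2] observed that a parity check code defines a spin glass whose equilibrium state reveals the message. This suggests a physical decoder, in which the couplings are set by the received word and the spins are left to relax. We ask whether such a decoder can work at all rates below $R_c$.

The message $\xi\in\{\pm1\}^N$ is uniformly distributed. Each check $\mu$ is a set of bits, and $\xi_\mu=\prod_{i\in\mu}\xi_i$ is sent through a binary-input memoryless symmetric (BMS) channel known to the decoder. Let $J_\mu$ be half the log-likelihood ratio of the received symbol. Then $J_\mu=z_\mu\xi_\mu$ with independent, identically distributed $z_\mu$, and the posterior is

$$P_J(S)\propto\exp\Big(\sum_\mu J_\mu S_\mu\Big),\qquad S_\mu=\prod_{i\in\mu}S_i. \tag{1}$$

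We call the channel *$\beta$-bounded* if $|z|\le\beta$. On the binary symmetric channel (BSC), $z=\pm\beta$ and $1/\beta$ is Nishimori's temperature. An output $S$ has *magnetization* $m=N^{-1}\mathbb E\sum_i\xi_iS_i$ and bit error rate $(1-m)/2$.

Vicente, Saad and Kabashima [3] studied codes with $K$ bits per check and $C$ checks per bit. Using the replica method, they found that the equilibrium state attains Shannon's bound as $K\to\infty$ at fixed rate. They also found that barriers then obstruct simulated annealing, and that the basin of attraction of belief propagation (BP) shrinks. They suggested using several values of $K$, or of $C$, to reconcile equilibrium with dynamics (see also [4]).

For BP, this conflict has since been resolved with low-density parity-check codes. Capacity was attained on the erasure channel by irregular degrees [5], and on all BMS channels by spatial coupling [6]. Mergen recently removed the need for spatial coupling. Kudekar and Urbanke [7] describe and sharpen his result, using degrees spread over many logarithmic scales, as ours will be.

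These results do not cover thermal dynamics, which can be trapped by glassy states that BP does not see [8]. Rigorous results on such dynamics include weak recovery in spiked models at large signal strength [9] and sampling from spherical spin glasses [10]. We know of no earlier proof that single-spin dynamics attains the capacity of the BSC on a random, locally tree-like code.

**The codes.** Fix $x,y\in(0,1)$ and use the degree distributions

$$\Pr(C=d)=\frac{x^d}{d\,\ln\frac1{1-x}},\qquad \Pr(K=d)=\frac{y^d}{d\,\ln\frac1{1-y}},\qquad d\ge1. \tag{2}$$

More precisely, take degree sequences with equal sums, whose empirical distributions converge to (2), and which satisfy $\sum e^{c\deg}=O(N)$ for some $c>0$. Match the half-edges of bits and checks uniformly at random. The limiting rate is

$$\frac{\alpha\ln(1+1/\alpha)}{\hat\alpha\ln(1+1/\hat\alpha)},\qquad \alpha=\frac{1-x}{x},\quad \hat\alpha=\frac{1-y}{y}. \tag{3}$$

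**The decoder.** Start from uniformly random spins and run $n$ stages, each of duration $T$. In stage $j$, each spin is resampled at rate one from its conditional law under $P_{J^{(j)}}$. The couplings follow either of two schedules.

* *Dilution.* Give each check an independent label, uniform in $\{1,\dots,n\}$. Set $J^{(j)}_\mu=J_\mu$ if the label is at most $j$, and $J^{(j)}_\mu=0$ otherwise.
* *Cooling.* Set $\tanh J^{(j)}_\mu=s^{(j)}_\mu\,(j/n)\tanh J_\mu$. Here $s_\mu^{(n)}=1$, and $s^{(j-1)}_\mu$ is obtained from $s^{(j)}_\mu$ by an independent sign flip of probability $1/(2j)$.

In both cases $J^{(0)}=0$, $J^{(n)}=J$, and $P_{J^{(j)}}$ is the posterior given all couplings used so far. On the BSC, cooling keeps all checks at a common temperature, which falls from infinity to Nishimori's value. The expected number of spin updates is $nTN$.

**Theorem 1 (equilibration).** *Fix $x,y\in(0,1)$ and $\beta<\infty$. There is $n_0$, and for each $\eta>0$ there is $T_0$, with the following property. Take any $\beta$-bounded BMS channel, either schedule, and fixed $n\ge n_0$, $T\ge T_0$. Let $\nu$ be the law of the output given the graph and all the couplings. Then*

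$$\limsup_{N\to\infty}\frac1N\,\mathbb E\,\mathrm{KL}(\nu\,\|\,P_J)\le\eta,\qquad \limsup_{N\to\infty}|m-m^*|\le\eta,$$

*where $m^*$ is the limiting magnetization of an exact sample from $P_J$.*

**Theorem 2 (Shannon's bound).** *Fix $R\in(0,1)$ and $g,\eta>0$. There are $x,y,n,T$ and $p>0$ such that the limiting rate (3) is at least $R$, and the following holds on every BMS channel with $R_c\ge R+g$. Flip the sign of each received symbol with probability $p$, recompute the log-likelihood ratios, and anneal with either schedule. The bit error rate is then at most $\eta+o(1)$ as $N\to\infty$.*

The preliminary flips serve only to make the channel bounded. The degrees we use are very large, and we give no practical estimates of $n$ and $T$. We make no claim about cooling with the received signs held fixed, which leaves the Nishimori line.

Revealing data gradually is a known sampling device [11, 12]. Our proof also borrows the duality rule of density evolution [13], local equilibration through entropy dissipation [9], and the computation of entropy in a random order [14]. Appendix B uses a standard decomposition of very sparse graphs [15]. Appendix C is a weighted version of correlation decay for local algorithms [16].

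Section 2 explains the choice (2) in a scalar example. Section 3 treats the equilibrium state and Section 4 the decoding dynamics. Section 5 contains concluding remarks, and the appendices supply the estimates used in Section 4.1.

## 2. A Scalar Picture

This section is only motivation. On the erasure channel, let $q$ be the probability that a message from a check is informative. Under (2), a node reached along an edge has a geometric number of further edges. One BP step therefore gives

$$q\;\longmapsto\;R_c\,\frac{\alpha+q}{\alpha+q+\alpha/\hat\alpha}.$$

This map is increasing, concave, and positive at zero when $R_c>0$. It has exactly one fixed point, so paramagnetic and ferromagnetic solutions never coexist.

If $\alpha\to0$ with $\alpha/\hat\alpha=R$, the fixed point tends to $\max(R_c-R,0)$. Most bits then have a large degree, so any positive $q$ suffices to decode them. We next show that both features persist on a general channel.

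## 3. Equilibrium

From now on $C,c$ denote positive constants depending only on $x,y,\beta$, and $\theta=\tanh\beta<1$.

### 3.1 Cavity Fields

Seen from a uniformly chosen edge, the graph converges locally to a random tree. A bit has $d$ further edges with probability $(1-x)x^d$, and a check with probability $(1-y)y^d$. We use the gauge $\xi\equiv1$. Nodes carry independent marks, consisting of the noise at checks and any auxiliary randomness.

A *field* $u=(u_e)$ is a measurable function of the marked tree rooted at the edge $e$. We write $\|u\|^2=\mathbb E\,u_e^2$. Exchanging the order of summation on the finite graph gives the *mass transport* identity

$$\mathbb E\sum_f\phi(e,f)=\mathbb E\sum_f\phi(f,e).$$

Direct $e=(\mu,i)$ from the check to the bit. Its *upstream tree* is the component of $\mu$ after deleting $e$, and the other component is *downstream*. A field is *causal* if it depends only on the upstream tree. The *children* of $e$ are the edges $(\mu',j)$ with $j\in\mu\setminus i$ and $\mu'\ne\mu$. The BP map is

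$$F(u)_e=\tanh^{-1}\Big(\tanh z_\mu\prod_{j\in\mu\setminus i}\tanh\sum_{\mu'\ne\mu}u_{(\mu',j)}\Big). \tag{4}$$

We have $|F|\le\beta$. The first partial derivatives of $F$ are bounded by $\theta$, and the second by $C$.

The field $u_k=F^k(0)$ is the Bayes field given $k$ generations of checks. By martingale convergence it tends to a causal fixed point $u^*$. The field $v_k=F^k(z)$ is the Bayes field given $k+1$ generations of checks and the bits just beyond them. It is more informative than $u^*$.

Let $B$ be the derivative of $F$ at $u^*$. If $f$ lies $k$ generations upstream of $e$, let $w(e,f)$ be the corresponding entry of $B^k$. It is a product of $k$ one-step weights. Set $Z_k(e)=\sum_fw(e,f)^2$, with the sum over that generation.

Write $h\boxplus h'=\tanh^{-1}(\tanh h\tanh h')$. Call $(h^*,h)$ a *Nishimori pair* if its law is $1+\tanh h^*$ times a measure invariant under $(h^*,h)\mapsto-(h^*,h)$. This holds when, before gauging, $h^*$ is the Bayes field of a bit and $h$ is a function of the same data and of independent randomness. The property is preserved by mixtures, and by applying $+$ or $\boxplus$ to independent pairs.

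Define

$$\psi(h)=\ln(1+e^{-2h}),\qquad L(h)=\mathbb E\,\psi(h).$$

For a Bayes field, $L$ is the conditional entropy of the bit. We have $\psi'=\tanh-1$ and $\psi''=\operatorname{sech}^2$. For a Nishimori pair, $\mathbb E\,\psi'(h^*)(h-h^*)$ is the integral of an odd function against an even measure, so it vanishes. Hence

$$L(h)-L(h^*)=\mathbb E\big[\psi(h)-\psi(h^*)-\psi'(h^*)(h-h^*)\big]. \tag{5}$$

### 3.2 A Sum Rule

We also allow each bit to be revealed independently with probability $s$. This adds a prior field $h_0\in\{0,+\infty\}$ at each bit in (4). Unless stated otherwise, $s=0$.

**Lemma 3.** *Let $u$ be a bounded causal field and $u'=F(u)$. Let $h$, independent of both, be $h_0$ plus a geometric($x$) number of independent copies of $u$. Then*

$$\alpha\,[L(h)-L(h_0)]+\hat\alpha\,[L(u')-L(z)]=L(h+u)-L(h+u'). \tag{6}$$

*Proof.* The geometric distribution is memoryless, so

$$L(h)=(1-x)L(h_0)+xL(h+u),\qquad L(u')=(1-y)L(z)+yL(h\boxplus u').$$

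The two terms on the left of (6) therefore equal $L(h+u)-L(h)$ and $L(h\boxplus u')-L(u')$. Now use the pointwise duality rule

$$\psi(h)+\psi(u')=\psi(h+u')+\psi(h\boxplus u').\qquad\square$$

At $u=u^*$ the right side of (6) vanishes. Denoting the corresponding $h$ by $h^*$ and subtracting, we obtain

$$\alpha\,[L(h)-L(h^*)]+\hat\alpha\,[L(u')-L(u^*)]=L(h+u)-L(h+u'). \tag{7}$$

### 3.3 Uniqueness and Stability

**Proposition 4.** *On every $\beta$-bounded BMS channel:*

(a) *For every $s\in[0,1]$, both $L(u_k)-L(u^*)$ and $L(u^*)-L(v_k)$ lie in $[0,\,y^k\ln2]$.*

(b) *$\mathbb E Z_k\le C\lambda^k$, where $\lambda=\lambda(x,y,\beta)<1$.*

(c) *If $u$ is causal, $|u|\le\beta$, and $(u^*,u)$ is a Nishimori pair, then $\|u-u^*\|\le C\|F(u)-u\|$.*

*Proof.* (a) Put $d_k=L(u_k)-L(u^*)$ and take $u=u_k$ in (7). The first bracket is nonnegative. The right side is the information that one more generation gives about the bit, when an observation $h$ is also available. That observation is conditionally independent of the rest given the bit, so it can only reduce this information. Hence

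$$\hat\alpha d_{k+1}\le d_k-d_{k+1},$$

which is $d_{k+1}\le yd_k$. For $v_k$, multiply (7) by $-1$ and argue in the same way.

(b) Attach independent uniform signs $\zeta$ to the checks and take $u=F^k(u^*+t\zeta)$. Every pair occurring in (7) is a Nishimori pair. Expand to order $t^2$ using (5). Cross terms vanish on averaging over $\zeta$. With $p_k=\mathbb E[\operatorname{sech}^2(h^*+u^*)Z_k]$, we get

$$p_k-p_{k+1}\ \ge\ \hat\alpha\,\mathbb E[\operatorname{sech}^2(u^*)Z_{k+1}]\ \ge\ \hat\alpha(1-\theta^2)\,p_{k+1}.$$

Thus $p_k$ decays geometrically. Since $h^*=0$ with probability at least $1-x$, we also have $p_k\ge(1-x)(1-\theta^2)\mathbb EZ_k$.

(c) By (5), the left side of (7) is at least $c\|u'-u^*\|^2$. Apply (5) to both terms on the right, with base point $h^*+u^*$. Since $\psi''\le1$, their difference is at most

$$\|u-u'\|\,\big(\|h-h^*\|+\|u-u^*\|+\|u'-u^*\|\big).$$

The children of an edge carry independent copies of $(u^*,u)$, so the parenthesis is at most $C\|u-u^*\|$. Thus $\|u'-u^*\|^2\le C\|u-u'\|\,\|u-u^*\|$, and the triangle inequality gives (c). $\square$

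Part (a) says that uninformed and fully informed boundary conditions lead to the same solution at every noise level. By (5),

$$\|u_k-u^*\|^2+\|v_k-u^*\|^2\le Cy^k. \tag{8}$$

At a bit, the information gained by revealing the boundary is at most the sum of the gains along its edges. The true posterior lies between the two boundary conditions in information. By Pinsker's inequality, the $k$-step BP estimate of $\langle S_i\rangle$ therefore has mean square error at most $Cy^k+o(1)$.

It follows that $m^*=\mathbb E\tanh^2H$. Here $H$ is a sum of independent copies of $u^*$, whose number has the bit degree distribution (2).

### 3.4 Shannon's Limit

**Proposition 5.** *Let $\alpha=R\hat\alpha$ with $0<R<1$. The rate (3) is at least $R$. On a bounded channel with $R_c\ge R+g$,*

$$1-m^*\le\frac{\ln(2/g)}{\ln\frac1{1-x}}.$$

*Proof.* The first claim holds because $\alpha<\hat\alpha$. At the fixed point, (6) gives $L(u^*)\le L(z)+R\ln2$. Since $R_c=1-L(z)/\ln2$, a single incoming field carries at least $g$ bits of information.

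The binary entropy satisfies $H_2((1-t)/2)\ge1-t^2$, so $\mathbb E\tanh^2u^*\ge g$. Hence

$$b:=\mathbb Ee^{-u^*}=\mathbb E\operatorname{sech}u^*\le\sqrt{1-g}.$$

At a bit of degree $d$,

$$1-\mathbb E\tanh^2H\le\mathbb E\operatorname{sech}H=\mathbb Ee^{-H}=b^d.$$

Average over (2), using $\sum_d b^d/d=-\ln(1-b)\le\ln(2/g)$. $\square$

## 4. Decoding Dynamics

### 4.1 Basin of Attraction

The fields generated by spin dynamics are not causal, because influence travels both ways along an edge. Proposition 4 therefore leaves open the possibility that the decoder drifts into a nearby metastable state. The next result excludes this.

Call a field $u$ *admissible* if $|u|\le\beta$ and, conditionally on the bit of the root edge having degree one, $(u^*,u)$ is a Nishimori pair.

**Proposition 6.** *There is $\delta_0=\delta_0(x,y,\beta)>0$ such that every admissible field with $\|u-u^*\|\le\delta_0$ satisfies*

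$$\|u-u^*\|^{10}\le\|F(u)-u\|.$$

It is essential that $\delta_0$ does not depend on the range of $u$, and hence not on how long the dynamics has run.

*Proof.* Suppose that $\delta=\|u-u^*\|>0$ is small and $\|F(u)-u\|\le\delta^{10}$. Appendices A–C show that there is a causal field $\bar u$ with

$$\|u-\bar u\|\le\delta^{1+a/2}, \tag{9}$$

where $a=a(x,y,\beta)>0$.

Define $u^\circ_e$ by evaluating $u_e$ on the tree in which the downstream part is replaced by one bit of degree one. Give this bit a fresh mark, stored at the check of $e$. Then $u^\circ$ is causal, and $(u^*,u^\circ)$ is a Nishimori pair.

The pair $(u^\circ,\bar u)$ has the law of $(u,\bar u)$ conditioned on an event of probability $1-x$. Therefore $\|u^\circ-u\|\le C\delta^{1+a/2}$. Inequality (A2), with $\varepsilon<a/8$, now gives $\|F(u^\circ)-u^\circ\|\le\delta^{1+a/4}$. Proposition 4(c) yields $\delta\le C\delta^{1+a/4}$, which is impossible for small $\delta$. $\square$

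### 4.2 Relaxation at Fixed Couplings

In this subsection $J$ denotes the couplings of the current stage, which come from a $\beta$-bounded BMS channel. Let $\mathcal J$ denote the graph and all couplings used so far. Let $\nu$ be the current law of $S$ given $\mathcal J$, and set

$$\mathcal D=N^{-1}\,\mathbb E\,\mathrm{KL}(\nu\,\|\,P_J).$$

We use two preliminary facts.

*Locality.* At any fixed time $t$, the dynamics has a local limit that is a function of the marked tree. Indeed, influence from distance $2k$ requires $k$ time-ordered updates along a path. The expected number of such chains is at most $(Ct)^k/k!$.

*Concentration.* Let $\phi$ be a bounded, finite-range function of the graph and the variables $J_\mu S_\mu$, averaged over all edges or all bits. Its expectations under $\nu$ and $P_J$, also averaged over $\mathcal J$, satisfy

$$|\mathbb E_\nu\phi-\mathbb E_P\phi|\le\omega_\phi(\mathcal D)+o(1). \tag{10}$$

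Here $\omega_\phi(0+)=0$, and $\omega_\phi$ depends only on $x,y$, the range and the bound.

To see this, discard roots whose ball of twice that range is very large. Given the graph, the $J_\mu S_\mu$ are independent under $P$, and each changes the remaining average by $O(1/N)$. The bounded differences inequality and the variational formula for relative entropy bound the discrepancy by a constant times $\sqrt{\mathcal D}$.

**Lemma 7.** *There is $d_0>0$, and for each $\eta>0$ there is $T_0$, such that the following holds. If $\limsup_N\mathcal D\le d_0$ at the start of a stage, then $\limsup_N\mathcal D\le\eta$ from time $T_0$ of that stage onwards. The constants depend only on $x,y,\beta$ and, for $T_0$, on $\eta$.*

*Proof.* Within a stage $\mathcal D$ decreases. It suffices to show that, for large $T$, every subsequence of $N$ has a further subsequence and a time $\tau\le T$ at which $\limsup\mathcal D\le\eta$. We write $o_T(1)$ for terms that vanish as first $N$ and then $T$ tend to infinity, with all radii fixed. These terms are uniform in the channel and in the earlier stages.

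**Step 1: local equilibrium.** Let $f=\nu/P_J$. With subscript $i$ denoting conditioning on all other spins,

$$-\frac{d}{d\tau}\mathrm{KL}(\nu\|P_J)=\sum_iP_J[\mathrm{Cov}_i(f,\ln f)]\ \ge\ \sum_iP_J[\mathrm{Ent}_if].$$

By Fatou's lemma, there are $\tau\le T$ and a further subsequence along which the expectation of the last sum is at most $2d_0N/T$. We work at this time.

Let $V$ be a set of bits of total degree at most $v$. The conditional Gibbs law on $V$ has density between $e^{-2\beta v}$ and $e^{2\beta v}$ relative to the uniform law. Tensorization of entropy and the Holley–Stroock comparison [17] give

$$P_J[\mathrm{Ent}_Vf]\le e^{4\beta v}\sum_{i\in V}P_J[\mathrm{Ent}_if].$$

Discarding large neighbourhoods and applying Pinsker's inequality, we obtain

$$\mathbb E\,\big\|\nu(\cdot\mid S_{V^c})-P_J(\cdot\mid S_{V^c})\big\|_{\rm TV}=o_T(1) \tag{11}$$

for sets $V$ within a fixed distance of a uniform root, chosen without reference to $S$.

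**Step 2: fields generated by the spins.** For $e=(\mu,i)$, set

$$u^{(0)}_e=J_\mu\prod_{j\in\mu\setminus i}S_j,\qquad u^{(r)}=F^r(u^{(0)}),$$

where $F$ uses the couplings $J$. After gauging, their local limits are admissible fields. Indeed, $S$ is computed from $J$ and independent randomness, while $u^*_e$ is the full Bayes field of a bit of degree one.

The quantity $|u^{(r)}-u_r|^2$ depends only on the graph and the products $J_\mu S_\mu$. Under $P$ its limiting mean is $\|v_r-u_r\|^2$. By (8) and (10), we can make $\|u^{(r_0)}-u^*\|$ as small as we wish by choosing first $r_0$ large and then $d_0$ small.

**Step 3: an approximate fixed point.** Let $V_r(e)$ consist of $i$ and the first $r$ generations of bits upstream of $e$. The variables

$$M_r=\mathbb E\,[S_i\mid\mathcal J,\ S_{V_r(e)^c}]$$

form a reverse martingale. Let $H_e$ be the instantaneous field on $i$ from its checks other than $\mu$. By (11),

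$$\|M_r-\tanh(u^{(r)}_e+H_e)\|=o_T(1).$$

If $i$ has degree $d$ and $|u|,|u'|\le\beta$, then

$$|u-u'|\le\cosh^2(\beta d)\,|\tanh(u+H_e)-\tanh(u'+H_e)|.$$

Truncating $d$ converts this into an $L^2$ bound with a continuous increasing modulus $\omega$, where $\omega(0)=0$ and $\omega$ depends only on $x,\beta$.

On a tree-like neighbourhood, $\tanh(u_k+H_e)$ is measurable under each of these conditionings. Its $L^2$ distance from $M_r$ therefore decreases with $r$. Letting $k\to\infty$ after $N\to\infty$, we find

$$\|u^{(r)}-u^*\|\le\omega\big(\|u^{(r_0)}-u^*\|+o_T(1)\big),\qquad r\ge r_0.$$

Fix $r_0$ and $d_0$ so that the right side is at most $\delta_0/2+o_T(1)$.

We also have $\sum_r\|M_{r+1}-M_r\|^2\le1$. For any $r_1>r_0$, some $r\in[r_0,r_1)$ consequently satisfies

$$\|F(u^{(r)})-u^{(r)}\|\le\omega\big((r_1-r_0)^{-1/2}+o_T(1)\big).$$

By Proposition 6, $\|u^{(r)}-u^*\|$ is arbitrarily small when first $r_1$ and then $T$ are large.

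**Step 4: local laws.** Fix $k$ and consider the ball of radius $2k$ about a uniform bit. Apply (11) to its bits together with all sets $V_r(e)$ for edges $e$ entering it. The spins in the ball then have approximately the Gibbs law with boundary fields $u^{(r)}$, and hence with boundary fields $u^*$.

The latter is the conditional law of $\xi$ on the tree. Thus the joint laws of $(J,S)$ and $(J,\xi)$ in the ball can be made arbitrarily close in total variation.

**Step 5: entropy.** With $\mathsf H$ denoting Shannon entropy, (1) gives

$$N\mathcal D=\mathsf H(\xi\mid\mathcal J)-\mathsf H(S\mid\mathcal J)+\mathbb E\sum_\mu J_\mu(\xi_\mu-S_\mu).$$

The last term, divided by $N$, is arbitrarily small by Step 4. Give the bits independent uniform ranks in $[0,1]$, and expand both entropies by the chain rule in this order.

In the term for $S_i$, condition in addition on all spins at distance at least $2k$. This lowers the entropy. By (11) and Step 4, the result is on average arbitrarily close to the entropy of $\xi_i$ given the couplings in the ball, its earlier bits and its boundary bits.

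In the term for $\xi_i$, retain only the couplings and earlier bits in the ball. This raises the entropy.

If $i$ has rank $s$, earlier bits are revealed independently with probability $s$. Proposition 4(a) therefore bounds the average difference of these two local entropies by $Cy^k$. Choosing $k$, then $r_1$, then $T$ large gives $\limsup\mathcal D\le\eta$. $\square$

### 4.3 Simulated Annealing

*Proof of Theorem 1.* Both schedules satisfy

$$\mathbb E|J^{(j)}_\mu-J^{(j-1)}_\mu|\le C/n.$$

For cooling, the magnitude changes by at most $C/n$, and a coupling of size at most $Cj/n$ changes sign with probability $1/(2j)$.

Changing the couplings alters $\ln P_J(S)$ by at most $2\sum_\mu|J^{(j)}_\mu-J^{(j-1)}_\mu|$. It does not alter $\nu$, because the spins so far depend only on earlier couplings. Each change therefore increases $\limsup\mathcal D$ by at most $C/n$.

Choose $n_0$ so that this increase is at most $d_0/2$, and apply Lemma 7 with a target $\eta'\le\min(\eta,d_0/2)$. Initially $\mathcal D=0$. By induction, every stage starts with $\limsup\mathcal D\le d_0$ and ends with $\limsup\mathcal D\le\eta'$.

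Finally, $S$ and $\xi$ are independent given $\mathcal J$, so

$$m=N^{-1}\sum_i\mathbb E\,[S_i\langle S_i\rangle_{P_J}].$$

By Section 3.3, replacing the thermal average by its $k$-step BP estimate costs at most $Cy^{k/2}+o(1)$. The resulting observable is local and gauge invariant, so (10) applies. Taking $k$ large and $\eta'$ small gives $\limsup|m-m^*|\le\eta$. $\square$

### 4.4 Gaussian and Other Noise

*Proof of Theorem 2.* Choose $p\in(0,1/2)$ with $H_2(p)\le g/2$. After the preliminary flips, every BMS channel is $\beta$-bounded with $\tanh\beta=1-2p$. This includes the Gaussian and erasure channels. The capacity falls by at most $H_2(p)$, since revealing the flip restores the original channel.

Take $\alpha=R\hat\alpha$, with $x$ so close to one that Proposition 5, applied with gap $g/2$, gives $1-m^*\le\eta$. Theorem 1 supplies $n$ and $T$ for which $\liminf m\ge1-2\eta$. None of these choices depends on the channel. $\square$

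## 5. Concluding Remarks

Mixing both $K$ and $C$ according to (2) removes the conflict between equilibrium and dynamics found in [3]. The sum rule (6) yields Shannon's bound and excludes coexistence on the Nishimori line. Proposition 6 then allows the spin dynamics to follow equilibrium along the whole schedule.

Three limitations remain. First, the bit error rate is small but positive, as it must be for a Sourlas code of bounded mean connectivity on a noisy channel. Second, the mean degrees obtained from Proposition 5 grow exponentially in $1/\eta$. Third, the proof relies on the Nishimori condition at every stage. Whether cooling without artificial noise also attains capacity is left open.

## Appendix A. Rare Regions

The three appendices prove (9). Throughout,

$$|u|\le\beta,\qquad \Delta=u-u^*,\qquad \|\Delta\|=\delta,\qquad\|F(u)-u\|\le\delta^{10}.$$

The distance between two edges means the distance between their checks. Let $N_n(e)$ count the edges within distance $n+2$ of $e$. Define the downstream sum

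$$\hat Z_n(f)=\sum_e\ \sup_{|u_f|\le\beta}w(e,f)^2,$$

where $e$ ranges over the edges having $f$ in their $n$th upstream generation. In the supremum, the input at $f$ is varied and propagated to $e$, with side inputs fixed. Thus $\hat Z_n(f)$ depends only on the downstream tree.

**Lemma A.** *There are $\rho<1$ and $\kappa<\infty$, depending only on $x,y,\beta$, such that for every integer $p\ge1$,*

$$\mathbb EZ_n^p+\mathbb E\hat Z_n^p+\mathbb E|u_n-u^*|^p\le C_p\rho^{pn},\qquad \mathbb EN_n^p\le C_p\kappa^{pn}.$$

*Proof.* Suppose that $0\le X_{n+j}\le\sum_fc_fX_n(f)$ with $0\le c_f\le1$, and that the number of terms has all moments. Suppose also that, given the index set, the $X_n(f)$ are independent copies of $X_n$, and each $c_f$ is independent of its own $X_n(f)$. Expanding the power gives

$$\mathbb EX_{n+j}^p\le\Big(\mathbb E\sum_fc_f^p\Big)\mathbb EX_n^p+C_{j,p}\max\prod_i\mathbb EX_n^{p_i}, \tag{A1}$$

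where the maximum is over partitions of $p$ into at least two parts. A bound with rate $\rho$ thus passes from the lower moments to the $p$th whenever $\mathbb E\sum c_f^p<\rho^{jp}$.

As a function of one input $t=u_f$, the output at $e$ has the form

$$\frac12\ln\frac{A_1e^t+A_2e^{-t}}{A_3e^t+A_4e^{-t}},\qquad A_i>0.$$

Its derivative varies by a factor of at most $e^{4\beta}$ on $[-\beta,\beta]$.

For $Z$, take $c_f=\sup_{u_f}w(e,f)^2$ over $j$ generations. Proposition 4(b) gives

$$\mathbb E\sum_f c_f^p\le Ce^{8\beta}\lambda^j\theta^{2j(p-1)}.$$

This is below $\rho^{jp}$ for all $p$ if $\rho>\max(\lambda,\theta^2)$ and $j$ is large. The same argument applies downstream to $\hat Z$, with the same first moment by mass transport.

For $|u_n-u^*|$, take $j=1$ and $c_f=\theta$. If $\rho\ge\sqrt\theta$, the condition following (A1) holds for all $p$ above a fixed $p_0$. The moments up to $p_0$ are at most $Cy^{n/2}$ by (8) and boundedness, so it suffices to increase $\rho$ until $\rho^{p_0}\ge\sqrt y$.

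Finally, apply (A1) with $c_f=1$ to generation sizes to bound $N_n$. $\square$

Put $\Lambda=\ln(1/\delta)$ and $G=\delta^{-\varepsilon}$. The exponent $\varepsilon>0$ will be chosen after the other constants, and $\delta$ is then taken small.

Call an edge *regular* if, for every $n\le\Lambda$,

$$Z_n,\ \hat Z_n,\ |u_n-u^*|\le G\rho^n,\qquad N_n\le G\kappa^n.$$

Call it *good* if all edges within distance $\Lambda$ are regular. Lemma A, mass transport and Cauchy–Schwarz give

$$\Pr(\text{not good})\le C\kappa^\Lambda(C_p\Lambda G^{-p})^{1/2}.$$

Since $p$ is arbitrary, this is smaller than every fixed power of $\delta$.

For a field $\phi$ with $\mathbb E\phi^4\le C$ and for $n\le\Lambda$, it follows that

$$\Big\|\sum_{f:\ \mathrm{dist}(e,f)\le n}|\phi_f|\Big\|\le G\kappa^n\|\phi\|+O(\delta^3). \tag{A2}$$

On good edges this is Cauchy–Schwarz and mass transport. On the remaining edges it is Hölder's inequality.

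## Appendix B. Large Deviations of the Fields

We show that large values of $\Delta$ are too rare to affect the linearization of $F$.

### B.1 A nonlinear contraction

Let $k=\lfloor c_1\Lambda\rfloor$, where $c_1>0$ is a small constant.

**Lemma B1.** *There is $\gamma>0$, depending only on $\theta,\rho,\kappa$, such that the following holds when $\varepsilon/c_1$ is small. Suppose that $e$ and its first $k$ upstream generations are regular. Then*

$$|F^k(u)_e-u^*_e|^2\le e^{-\gamma k}X^2,\qquad X^2=\sum_{f\text{ in generation }k}\Delta_f^2.$$

*Proof.* We may assume $X\le2\beta e^{\gamma k/2}$, since otherwise the claim follows from boundedness. Replace every $\Delta_f$ exceeding $\theta^{k/2}$ in absolute value by zero. This changes the output by at most

$$\theta^k\sum_{|\Delta_f|>\theta^{k/2}}|\Delta_f|\le\theta^{k/2}X^2.$$

Propagate the remaining deviations towards $e$. Let $X_j$ and $Y_j$ be their $\ell^2$ and $\ell^\infty$ norms after $j$ steps. Distinct edges of one generation have disjoint upstream trees, so $j$ linear steps have norm at most $(G\rho^j)^{1/2}$. The Taylor remainder in the step from $j$ to $j+1$ has norm at most $CG^{3/2}Y_jX_j$. Summing the propagated remainders proves inductively that

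$$X_j\le2(G\rho^j)^{1/2}X, \tag{B1}$$

provided that $CG^2\sum_{i<j}Y_i\le1$.

Choose $c_2>0$ with $\kappa^{2c_2}\le\theta^{-1/4}$. For $i\le c_2k$,

$$Y_i\le G\kappa^{2i}\theta^{k/2}\le G\theta^{k/4}.$$

For $i>c_2k$, the induction hypothesis gives

$$Y_i\le X_i\le CG^{1/2}\rho^{c_2k/2}e^{\gamma k/2}.$$

For small $\gamma$ and $\varepsilon/c_1$, both bounds are exponentially small in $k$, even after multiplication by $G^2$. Thus (B1) holds up to $j=k$. The total deviation is at most

$$\big[2(G\rho^k)^{1/2}+2\beta\theta^{k/2}e^{\gamma k/2}\big]X\le e^{-\gamma k/2}X.\qquad\square$$

### B.2 Sparse sets

The *density* of a set of nodes, defined by a measurable rule on the marked tree, is its expected number of nodes per edge. A *branch* at a node is a component obtained by deleting that node.

**Lemma B2.** *There is $C_0=C_0(x,y)$ with the following property. Let $\ell\ge1$, and let $\phi\ge0$ be a bounded field whose value on each edge is placed at its check. Let $W$ be a set of nodes whose $\ell$-neighbourhood has density less than $e^{-C_0\ell}$. Suppose every $v\in W$ has two branches, each carrying weight greater than $\Theta$ within distance $\ell$ of $v$. Then*

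$$\operatorname{dens}(W)\le\ell(\ell+1)\,\mathbb E\phi/\Theta.$$

*Proof.* Approximate $\phi$ and $W$ in probability by rules of finite range, and evaluate these on a large random graph with independent marks. Delete from $W$ the nodes where the branch hypothesis fails, and those near cycles of length at most $2\ell+2$. The lost density is arbitrarily small, so it suffices to prove the counting inequality on this graph.

*Sparsity.* Let $j=\lfloor(1+1/(10\ell))p\rfloor+1$, and let $d(U)$ be the total degree of a node set $U$. For $p$ at most a small multiple of $N$, the expected number of $p$-node sets spanning at least $j$ edges is at most

$$\sum_{|U|=p}\frac{d(U)^{2j}}{j!\,(cN)^j}\le C^p(p/N)^{j-p}.$$

Here we used $d^{2j}\le(2j)!\,c^{-2j}e^{cd}$ and $\sum e^{c\deg}=O(N)$. For large $C_0$, the sum over sizes of density at most $e^{-C_0\ell}$ tends to zero. With high probability, every $p$-node subgraph of the $\ell$-neighbourhood of $W$ therefore has at most $(1+1/(10\ell))p$ edges.

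Every such subgraph contains a node of degree at most one, or $2\ell$ consecutive nodes of degree two. A cycle component supplies the latter. Otherwise, if the minimum degree is at least two, there are at most $p/(5\ell)$ nodes of degree at least three, joined by at most $3p/(10\ell)$ paths. These cannot cover $p$ nodes unless one path has at least $2\ell$ interior nodes.

*Orientation.* Remove such pieces successively. A removed leaf takes its remaining neighbour as parent. In a removed path of $2\ell$ nodes, each node takes as parent its neighbour in the direction away from the middle. Call the middle edge a bridge. Every edge is then a parent edge or a bridge, and every node has at most one parent.

Call a step from parent to child a descent. Consider a nonbacktracking path of length at most $\ell$ whose last step is not a descent. A descent cannot be followed by an ascent, so each run of descents ends at a bridge. Being shorter than $\ell$, that run lies within the piece containing the bridge. After crossing the bridge the path can only ascend, since it has too few steps left to ascend out of the piece.

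The path is thus determined by its start, its length and its number of initial ascents. At most $\ell(\ell+1)$ such paths start from any node.

At each $v\in W$, one of the two heavy branches does not contain the parent of $v$. All paths from that branch to $v$ are of the type just counted. Hence $\Theta|W|\le\ell(\ell+1)\sum_e\phi_e$. $\square$

### B.3 Bounding the fourth moment

**Lemma B3.** *There is $a=a(x,y,\beta)>0$ such that $\|\Delta^2\|\le C\delta^{1+a}$ for small $\delta$.*

*Proof.* Set $\ell=2k+2$. Fix $c_1$ so small that, for small $\delta$,

$$4k\le\Lambda,\qquad\kappa^{4k}\le\delta^{-1/4},\qquad\delta<e^{-C_0\ell}.$$

Put $\sigma=\delta^a$, with $a\le1/8$ and $\varepsilon\le a/2$. Let $j_0=O(a\Lambda)$ be the least integer with $2\beta\theta^{j_0}\le\sigma/2$. For small $a$ we have $j_0<k$.

Call a good edge *clean* if $|F(u)-u|\le\delta^5$ within distance $4k$. By Markov's inequality and mass transport, an edge fails to be clean with probability $O(\delta^9)$.

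Let $e$ be clean with $|\Delta_e|>\sigma$. Follow the child with the largest deviation for $j_0$ steps. If all other children encountered had deviations at most $\sigma^2$, then

$$|\Delta_e|\le2\beta\theta^{j_0}+\frac{G\sigma^2+\delta^5}{1-\theta}\le\sigma,$$

a contradiction. So two siblings within $j_0$ generations both have deviations exceeding $\sigma^2$.

At either sibling, $|F^k(u)-u|\le G\kappa^{2k}\delta^5\le\delta^4$. By Lemma B1, its $k$th upstream generation carries $\Delta^2$-weight greater than

$$\Theta=e^{\gamma k}\sigma^4/4.$$

The two upstream trees lie in different branches at the node where the paths from the siblings to $e$ meet.

Let $W$ be the set of all these meeting nodes. Its $\ell$-neighbourhood has density at most $2G\kappa^{4k}\delta^2/\sigma^2\le\delta$, so Lemma B2 applies with $\phi=\Delta^2$. Each node of $W$ serves at most $G\kappa^{2j_0}$ clean edges. Consequently

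$$\Pr(|\Delta_e|>\sigma)\le O(\delta^9)+Ck^2G\kappa^{2j_0}\sigma^{-4}e^{-\gamma k}\delta^2.$$

The factor $e^{-\gamma k}$ is of order $\delta^{\gamma c_1}$, whereas $G\kappa^{2j_0}\sigma^{-4}=\delta^{-O(a)}$. For small $a$, the probability is at most $\delta^{2+2a}$. Hence

$$\mathbb E\Delta^4\le\sigma^2\delta^2+(2\beta)^4\delta^{2+2a}.\qquad\square$$

## Appendix C. Approximate Causality

Let $\mathcal B_n(e)$ be the $\sigma$-field generated by the marks and degrees of all nodes within distance $n$ of the check of $e$. Given $\mathcal B_{n-1}(e)$, the marks and degrees of the nodes at distance $n$ are independent.

**Lemma C.** *There are integers $\ell,D\le C\ln G$ such that every field with $|\phi|\le4\beta$ and $\mathbb E[\phi\mid\mathcal B_D]=0$ satisfies*

$$\|B^\ell\phi\|\le\tfrac12\|\phi\|+O(\delta^3).$$

*The constant $C$ does not depend on $\varepsilon$.*

*Proof.* Take $\ell=\lceil C_1\ln G\rceil$ with $C_1\ge1$.

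*Local weights.* Define $\tilde w$ as $w$ was defined, but evaluate every one-step derivative at $u_{\ell'}$ instead of $u^*$, where $\ell'=C_2\ell$. Near a good edge, products of at most $\ell$ weights change by at most $C\ell G^2\rho^{\ell'}$.

Let $\chi_e$ indicate that every edge $e'$ within distance $2\ell$ of $e$ has $N_0(e')\le G$, and that its upstream and downstream sums of $\tilde w^2$ at generation $j$ are at most $3G\rho^j$ for all $j\le\ell$. For large $C_2$ and small $\varepsilon$, good edges have $\chi_e=1$. Put

$$(A\phi)_e=\chi_e\sum_f\tilde w(e,f)\phi_f,$$

with the sum over generation $\ell$. For large $C_2$, (A2) and the bound on edges that are not good give

$$\|(B^\ell-A)\phi\|\le\tfrac14\|\phi\|+O(\delta^3).$$

The coefficients of $A$ are $\mathcal B_{D_0}(e)$-measurable for some $D_0$ with $2\ell\le D_0\le C\ell$. Set $D=D_0+2\ell$.

*One martingale level.* Decompose

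$$\phi=\sum_{n>D}\phi^n,\qquad\phi^n=\mathbb E[\phi\mid\mathcal B_n]-\mathbb E[\phi\mid\mathcal B_{n-1}].$$

Let $v$ be a node at distance $d\le2\ell$ from the check of $f$. Define $\phi^n_{f,v}$ by integrating $\phi_f^n$ over the marks and degrees of those nodes at distance $n$ whose paths from that check avoid $v$.

Given $\mathcal B_{n-1}(f)$, these projections are centred, and for fixed $d$ they depend on disjoint sets of independent variables. Therefore

$$\mathbb E\sum_{v\text{ at distance }d}(\phi^n_{f,v})^2\le\|\phi^n\|^2. \tag{C1}$$

Let $f,f'$ lie in generation $\ell$ of $e$, and let their paths to $e$ meet at $v$. A node integrated out in defining $\phi^n_{f,v}$ is at distance greater than $n$ from the check of $f'$, and greater than $D_0$ from the check of $e$. The same holds with $f$ and $f'$ exchanged.

In the expansion of $\|A\phi^n\|^2$, we may thus replace $\phi^n_f\phi^n_{f'}$ by $\phi^n_{f,v}\phi^n_{f',v}$. This gives

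$$\|A\phi^n\|^2\le\mathbb E\,\chi_e\sum_v\Big(\sum_{f\text{ through }v}|\tilde w(e,f)|\,|\phi^n_{f,v}|\Big)^2,$$

where $v$ ranges over the upstream nodes within distance $2\ell$.

Suppose $v$ is at distance $d$ from generation $\ell$, and put $j=\lceil d/2\rceil$. All these paths pass through a common edge $e'$, situated $j$ generations downstream of the inputs, and $\tilde w(e,f)=\tilde w(e,e')\tilde w(e',f)$. By Cauchy–Schwarz, the square is at most

$$3G\rho^j\,\tilde w(e,e')^2\sum_{f\text{ through }v}(\phi^n_{f,v})^2.$$

Transport the root from $e$ to $f$. For given $f$ and $v$, at most $G$ edges $e'$ contribute. For each of them, $\sum_e\chi_e\tilde w(e,e')^2\le3G\rho^{\ell-j}$. Using (C1) and summing over $d$,

$$\|A\phi^n\|^2\le C\ell G^3\rho^\ell\|\phi^n\|^2.$$

*Summing the levels.* The field $A\phi^n$ is $\mathcal B_{n+2\ell}$-measurable and has mean zero given $\mathcal B_{n-2\ell-1}$. Levels more than $4\ell$ apart are therefore orthogonal, so

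$$\|A\phi\|^2\le C\ell^2G^3\rho^\ell\|\phi\|^2.$$

For large $C_1$ the coefficient is at most $1/16$. $\square$

*Proof of (9).* Taylor's formula gives

$$|\Delta-B\Delta|_e\le|F(u)-u|_e+C\Big(\sum_{f\text{ child of }e}|\Delta_f|\Big)^2.$$

By Lemma B3 and (A2), $\|\Delta-B\Delta\|\le CG^2\delta^{1+a}$. Since $\ell\le D\le C\ln G$, another application of (A2) yields

$$\|\Delta-B^j\Delta\|\le G^C\delta^{1+a},\qquad j\le D. \tag{C2}$$

Let $\mathcal K(e)$ be generated by $\mathcal B_D(e)$ and the entire upstream tree of $e$. Write

$$\Delta=\Delta'+\phi,\qquad\Delta'=\mathbb E[\Delta\mid\mathcal K].$$

The weights of $B$ are causal, so $B^\ell\Delta'$ is also $\mathcal K$-measurable. As $\Delta'$ is the orthogonal projection of $\Delta$, Lemma C and (C2) give

$$\|\phi\|\le\|\Delta-B^\ell\Delta'\|\le G^C\delta^{1+a}+\tfrac12\|\phi\|.$$

Thus $\|\phi\|\le G^C\delta^{1+a}$, after increasing $C$.

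Finally, $B^D\Delta'$ is causal. Its inputs are at distance $2D$ from the root edge, and each depends only on its own upstream tree and a ball of radius $D$. By (C2) and (A2),

$$\|\Delta-B^D\Delta'\|\le\|\Delta-B^D\Delta\|+\|B^D\phi\|\le G^C\delta^{1+a}.$$

The exponent $C$ is independent of $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le a/2$ and set $\bar u=u^*+B^D\Delta'$. This proves (9). $\square$
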